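# Distributed Approximation of Semi-matchings in Θ(√Δ) Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-matching problem in the LOCAL model. The input is a bipartite graph $G=(V,U,E)$ with servers $V$, clients $U$, and a known bound $\Delta\ge 2$ on the server degrees. Czygrinow, Hańćkowiak, Szymańska and Wawrzyniak obtained a $(1+\frac1\alpha)$-approximation of the minimum total completion time in $O(\Delta^5)$ rounds, where $\alpha=\max\{1,\frac12(\frac{|U|}{|V|}+1)\}$. For every fixed $\varepsilon\in(0,1]$ we obtain the ratio $1+\frac{\varepsilon}{\alpha}$ in $O(\sqrt\Delta)$ rounds. We show that this is optimal as a function of $\Delta$, even for randomized algorithms. We also give a $(1+\varepsilon)$-approximation in $O(\varepsilon^{-3}\log^{3/2}\Delta)$ rounds. This answers the question of Brandt, Keller, Rybicki, Suomela and Uitto whether a 2-approximation is possible in $o(\Delta)$ rounds. The two algorithms are deterministic, and their running times depend neither on the size of the graph nor on the client degrees.

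## 1 Introduction

Let $G=(V,U,E)$ be a simple bipartite graph. We call the vertices of $V$ *servers* and those of $U$ *clients*, and we put $n=|U|$ and $N=|U|+|V|$. Each client has at least one neighbor, and each server has at most $\Delta$ neighbors, where $\Delta\ge2$. The degrees of the clients are not restricted.

A *semi-matching* is a set $M\subseteq E$ that contains exactly one edge at each client. The *load* $d_M(v)$ of a server $v$ is the number of clients that $M$ assigns to it. If every client needs one unit of time, then the total completion time is
$$\operatorname{cost}(M)=\sum_{v\in V}\binom{d_M(v)+1}{2}.$$
We write $M^*$ for a semi-matching of minimum cost.

We work in the LOCAL model with $G$ as the network. In each synchronous round a vertex may exchange arbitrary messages with its neighbors and compute locally. Vertices have unique identifiers and know their side of the bipartition, the bound $\Delta$, and the accuracy $\varepsilon$. At the end each client outputs its server. Logarithms are binary.

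### 1.1 Related Work

Harvey, Ladner, Lovász and Tamir [16] gave polynomial sequential algorithms for the problem. Czygrinow, Hańćkowiak, Szymańska and Wawrzyniak [8] gave a deterministic distributed algorithm with running time $O(\Delta^5)$ and ratio $1+1/\alpha\le2$, where
$$\alpha=\max\left\{1,\frac12\left(\frac{|U|}{|V|}+1\right)\right\}.$$
It computes a *non-swappable* semi-matching, that is, one whose cost cannot be lowered by moving a single client. Brandt, Keller, Rybicki, Suomela and Uitto [7] find such a semi-matching in $O(\Delta_U\Delta^4)$ rounds, where $\Delta_U$ is the maximum client degree. They also prove an $\Omega(\Delta)$ lower bound for this task, and they ask whether some other method gives a 2-approximation in $o(\Delta)$ rounds. Locality gaps of semi-matchings are studied in [10].

A second line of work allows the running time to grow with $N$. Assadi, Bernstein and Langley [3], improving on [13], approximate all $\ell_p$-norms of the loads within a constant factor in $O(\log^3N)$ randomized LOCAL rounds. Ahmadian, Liu, Peng and Zadimoghaddam [2] find nearly optimal *fractional* assignments for symmetric non-decreasing convex objectives in $O(\varepsilon^{-3}\log N\log^2 d)$ rounds, where $d$ is the maximum degree. Bernstein, Gupta and Wang [6] treat the maximum load on unrelated machines in polylogarithmic time. Our bounds, like those of [7, 8], do not depend on $N$.

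We use several ideas from earlier work.

- Rounding one binary digit at a time, and orienting paths in long segments, come from Hańćkowiak, Karoński and Panconesi [14] and Fischer [9].
- Ghaffari and Grunau [11] approximate maximum matching in $O_\varepsilon(\log^{3/2}d\,(\log\log d)^2+\sqrt{\log d}\,\log^*N)$ rounds. They round along short paths in the direction that favors the linear part of a potential, and they bound the remaining loss by the squared numbers of path ends. Theorem 7 follows this principle.
- To avoid a $\log^*N$ term we construct the paths differently from [11]. We combine the contraction step of Ghaffari et al. [12] with the defective edge coloring of Kuhn [17].
- Our fractional solutions come from a variant of proportional allocation [1] and from the accelerated gradient method [5]. Harb, Quanrud and Chekuri [15] applied the latter to squared loads in the densest subgraph problem.
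- The decomposition of the difference of two semi-matchings into trails appears in the analysis in [8]. Here it is a step of the algorithm.

### 1.2 Main Result

Our main theorem improves both the ratio and the running time of [8].

**Theorem 1.** *Let $0<\varepsilon\le1$. The deterministic algorithm* AdditiveSM *(Sec. 2.2) finds a semi-matching $M$ with*
$$\operatorname{cost}(M)\le \operatorname{cost}(M^*)+\varepsilon|U|\le\left(1+\frac{\varepsilon}{\alpha}\right)\operatorname{cost}(M^*)$$
*in $O\big(\sqrt{\Delta/\varepsilon}+\varepsilon^{-4}\log^2(\Delta/\varepsilon)\big)$ rounds.*

If the ratio is not required to improve with $\alpha$, then far fewer rounds suffice.

**Theorem 2.** *Let $0<\varepsilon\le1$. The deterministic algorithm* FastSM *(Sec. 3) finds a semi-matching $M$ with $\operatorname{cost}(M)\le(1+\varepsilon)\operatorname{cost}(M^*)$ in $O(\varepsilon^{-3}\log^{3/2}\Delta)$ rounds.*

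The square root in Theorem 1 cannot be avoided.

**Theorem 3.** *Let $\Delta\ge2$ and $\varepsilon>0$. Suppose that a $T$-round algorithm, possibly randomized, returns a semi-matching of expected cost at most $(1+\varepsilon/\alpha)\operatorname{cost}(M^*)$ on every graph with maximum server degree $\Delta$. Then $T\ge\sqrt{\Delta/(12\varepsilon)}-3$.*

For $\Delta^{-1/8}\le\varepsilon\le1$ the running time in Theorem 1 is $O(\sqrt{\Delta/\varepsilon})$. In this range the ratio $1+\varepsilon/\alpha$ therefore has round complexity $\Theta(\sqrt{\Delta/\varepsilon})$. In particular, the guarantee of [8] has complexity $\Theta(\sqrt\Delta)$.

### 1.3 Organization

Section 2 presents AdditiveSM and proves Theorem 1. Section 3 uses the same procedures to prove Theorem 2. Section 4 contains the lower bound.

## 2 Main Algorithm

We split the cost into a low part and a high part. The low part has bounded slope, and the high part is close to a smooth function. We compute one semi-matching that is good for each part and then merge the two.

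### 2.1 Notation and Merging of Semi-matchings

A *fractional semi-matching* is a vector $x\in[0,1]^E$ whose entries sum to 1 at each client. Its loads are $d_x(v)=\sum_u x_{uv}$, and they sum to $n$. We call $x$ *$j$-dyadic* if all its entries are multiples of $2^{-j}$. Thus the semi-matchings are exactly the 0-dyadic fractional semi-matchings.

Let $t_+=\max\{t,0\}$. For a function $g$ and an integer $k\ge0$ put
$$g[x]=\sum_{v\in V}g(d_x(v)),\qquad \operatorname{ex}_k(x)=\sum_{v\in V}(d_x(v)-k)_+ .$$
Note that $\operatorname{ex}_0(x)=n$. The function $\varphi(t)=\sum_{k\ge0}(t-k)_+$ interpolates $t(t+1)/2$ linearly between the nonnegative integers, so $\varphi(t)\ge\max\{t,\,t(t+1)/2\}$ for $t\ge0$. We extend the cost to fractional semi-matchings by $\operatorname{cost}(x)=\varphi[x]$. By convexity, as in [8, Fact 1],
$$\operatorname{cost}(x)\ge\alpha n\ge n. \tag{1}$$

Throughout, $\Lambda\ge16$ is a power of two, which will be chosen of order $1/\varepsilon$, and $b=\lceil\log(\Lambda\Delta)\rceil$. Define
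$$\operatorname{low}(x)=\sum_{0\le k<\Lambda}\operatorname{ex}_k(x),\qquad \operatorname{high}(x)=\sum_{k\ge\Lambda}\operatorname{ex}_k(x),\qquad f(t)=\tfrac12\left(t-\Lambda+\tfrac12\right)_+^2 .$$
Then $\operatorname{cost}=\operatorname{low}+\operatorname{high}$. The function $f$ is convex, vanishes for $t\le\Lambda-\frac12$, and has a 1-Lipschitz derivative.

**Fact 1.** *Every semi-matching $M$ satisfies $\operatorname{high}(M)\le f[M]$. Every fractional semi-matching $x$ satisfies $f[x]\le\operatorname{high}(x)+n/\Lambda$.*

*Proof.* Let $\eta(t)=\sum_{k\ge\Lambda}(t-k)_+$. For an integer $t\ge0$, the difference $f(t)-\eta(t)$ is $0$ if $t<\Lambda$ and $1/8$ otherwise. This gives the first claim. It also gives $f(t)\le\eta(t)+t/\Lambda$ at the nonnegative integers. This inequality extends to all $t\ge0$, because $f$ is convex and the right side is linear between consecutive integers. ∎

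To *discretize* $x$, each client rounds each of its entries up or down to a multiple of $2^{-b}$, keeping their sum equal to 1.

**Fact 2.** *Discretization increases each of $\operatorname{low}(x)$, $\operatorname{cost}(x)$ and $f[x]$ by at most $n/\Lambda$.*

*Proof.* Let $x'$ be the result. Each load changes by at most $\Delta2^{-b}\le1/\Lambda$. Apart from the constant term $\operatorname{ex}_0$, each of the three quantities has the form $g[x]$, where $g$ is non-decreasing and has slope at most $t$ on $[0,t]$ for every $t$. Hence the increase is at most $\sum_v d_{x'}(v)/\Lambda=n/\Lambda$. ∎

The next theorem allows us to treat the two parts of the cost separately.

**Theorem 4.** *Given semi-matchings $M_1$ and $M_2$, a procedure* Merge$(M_1,M_2)$ *finds in $O(\Lambda^2)$ rounds a semi-matching $M$ with*
$$\operatorname{cost}(M)\le\operatorname{high}(M_1)+\operatorname{low}(M_2)+n/\Lambda .$$

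*Proof.* Write $d_1,d_2$ for the loads of $M_1,M_2$. For each client on which the two differ, draw an arc from its server in $M_1$ to its server in $M_2$. Each server pairs as many of its incoming arcs with outgoing arcs as possible. This splits the arcs into open and closed directed trails. Exactly $(d_1(v)-d_2(v))_+$ open trails start at $v$, and exactly $(d_2(v)-d_1(v))_+$ end there.

Server $v$ numbers the open trails starting at $v$ by $d_2(v)+1,\dots,d_1(v)$, and those ending at $v$ by $d_1(v)+1,\dots,d_2(v)$. An open trail $P$ thus has a start number $s_P$ and an end number $t_P$. Call it *short* if it has at most $\Lambda^2$ arcs. Starting from $M_1$, we switch every short open trail with $s_P>t_P$, that is, we move its clients to their servers in $M_2$. This takes $O(\Lambda^2)$ rounds. Let $M$ be the result.

A switch lowers the load at the start of the trail by one, raises the load at its end by one, and preserves all other loads. If the load of $v$ falls by $q$ in total, then its cost falls by the sum of its $q$ largest start numbers. If the load rises by $q$, then its cost rises by the sum of its $q$ smallest end numbers. Therefore
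$$\operatorname{cost}(M)\le\operatorname{cost}(M_1)-\sum_{P\text{ short}}(s_P-t_P)_+ .$$

A server with integer load $d$ contributes $\sum_{i=1}^d\min\{i,\Lambda\}$ to $\operatorname{low}$. At most $n/\Lambda^2$ open trails are not short, so
$$\operatorname{low}(M_1)-\operatorname{low}(M_2)=\sum_{P\text{ open}}\big(\min\{s_P,\Lambda\}-\min\{t_P,\Lambda\}\big)\le\sum_{P\text{ short}}(s_P-t_P)_++\frac n\Lambda .$$
Adding the two inequalities proves the theorem. ∎

### 2.2 An Approximation Algorithm and Its Analysis

The algorithm uses three further deterministic procedures. We state their guarantees here and prove them in Sections 2.3 and 2.4.

**Theorem 5.** *For an integer $J\ge2$, a procedure* Prices$(J)$ *finds in $O(J^2\log(J\Delta)\log(J\log2\Delta))$ rounds a fractional semi-matching $x$ such that, for every integer $k\ge1$,*
$$\operatorname{ex}_k(x)\le\operatorname{ex}_k(M^*)+\frac{3\mu_k}{J},\qquad\text{where }\ \mu_k=\sum_{v:\,d_x(v)>k}d_x(v).$$

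**Theorem 6.** *Given an $r$-dyadic fractional semi-matching $x$, where $r\ge1$, a procedure* RoundLow$(x,r)$ *finds in $O(\Lambda^2r^2)$ rounds a semi-matching $M$ with $\operatorname{low}(M)\le\operatorname{low}(x)+2n/\Lambda$.*

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $g:[0,\infty)\to\mathbb R$ have an $L$-Lipschitz derivative and be linear on $[0,a]$, where $a>0$. Let $K\ge1$, let $x$ be a $j$-dyadic fractional semi-matching with $j\ge1$, and put $h=2^{-j}$. A procedure* RoundStep$(x,j,g,K)$ *finds in $O(K)$ rounds a $(j-1)$-dyadic fractional semi-matching $x'$ such that $d_{x'}(v)\le2d_x(v)$ for all $v$ and*
$$g[x']\le g[x]+CL\left(\frac1{K^2}\sum_{v\in V}\min\{d_x(v),h\Delta\}^2+\frac{h^2n}{a}\right).$$

We also need the convergence bound for the accelerated projected gradient method.

**Fact 3** ([5]; see [4, Theorem 10.34]). *Let $F$ be a convex function on a Euclidean space with an $L$-Lipschitz gradient. Let $X$ be a compact convex set, $\Pi$ the projection onto $X$, and $y^*$ a minimizer of $F$ on $X$. Take $w_1=y_0\in X$ and $\tau_1=1$, and for $i\ge1$ set*
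$$y_i=\Pi\Big(w_i-\tfrac1L\nabla F(w_i)\Big),\qquad \tau_{i+1}=\frac{1+\sqrt{1+4\tau_i^2}}2,\qquad w_{i+1}=y_i+\frac{\tau_i-1}{\tau_{i+1}}(y_i-y_{i-1}).$$
*Then $F(y_i)-F(y^*)\le2L\|y_0-y^*\|^2/(i+1)^2$ for all $i\ge1$.*

**Lemma 1.** *A fractional semi-matching $y$ with $f[y]\le f[M^*]+4n/\Lambda$ can be found in $O(\sqrt{\Lambda\Delta})$ rounds.*

*Proof.* Apply Fact 3 to $F(y)=f[y]$ on $\mathbb R^E$, with $X$ the set of fractional semi-matchings and an arbitrary semi-matching as $y_0$. The coordinate $uv$ of $\nabla F(y)$ is $f'(d_y(v))$. By the Cauchy–Schwarz inequality,
$$\|\nabla F(y)-\nabla F(y')\|^2\le\Delta\sum_v(d_y(v)-d_{y'}(v))^2\le\Delta^2\|y-y'\|^2,$$
so we may take $L=\Delta$.

The set $X$ is a product of $n$ simplices, one for each client. Hence $\|y_0-y^*\|^2\le2n$, and each client can compute its own part of a projection. An iteration therefore takes two rounds. After $\lceil\sqrt{\Lambda\Delta}\rceil$ iterations the error is at most $4n/\Lambda$. ∎

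**Algorithm 1.** AdditiveSM

1. Compute $x=\text{Prices}(\Lambda^2)$ and discretize it.
2. Set $M_2=\text{RoundLow}(x,b)$.
3. Compute $y$ as in Lemma 1 and discretize it.
4. For $j=b,\dots,1$, set $y=\text{RoundStep}(y,j,f,K_j)$, where $K_j=\max\{1,2^{-j/4}\sqrt{\Lambda\Delta}\}$.
5. Set $M_1=y$ and return $\text{Merge}(M_1,M_2)$.

*Proof of Theorem 1.* We have $\mu_k\le n$ for every $k$. Summing Theorem 5 over $1\le k<\Lambda$ shows that $\operatorname{low}(x)\le\operatorname{low}(M^*)+3n/\Lambda$ before discretization. By Fact 2 and Theorem 6,
$$\operatorname{low}(M_2)\le\operatorname{low}(M^*)+6n/\Lambda .$$

In step 4 we apply Theorem 7 with $L=1$ and $a=\Lambda/2$. Since $\sum_v\min\{d_y(v),h\Delta\}^2\le h\Delta n$, iteration $j$ increases $f[y]$ by at most
$$C\left(\frac{2^{j/2}}{\Lambda\Delta}\,2^{-j}\Delta n+\frac{2\cdot4^{-j}n}{\Lambda}\right)=C\left(2^{-j/2}+2\cdot4^{-j}\right)\frac n\Lambda .$$
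These increases sum to at most $4Cn/\Lambda$. With Lemma 1 and Facts 1 and 2 we get
$$\operatorname{high}(M_1)\le f[M_1]\le f[M^*]+(5+4C)\frac n\Lambda\le\operatorname{high}(M^*)+(6+4C)\frac n\Lambda .$$

By Theorem 4 the output costs at most $\operatorname{cost}(M^*)+(13+4C)n/\Lambda$. Let $\Lambda$ be the least power of two that is at least $\max\{16,(13+4C)/\varepsilon\}$. This gives the first inequality of the theorem, and (1) gives the second.

Steps 1, 2 and 5 take $O(\Lambda^4b^2)$ rounds. Steps 3 and 4 take $O(\sqrt{\Lambda\Delta}+\sum_jK_j)=O(\sqrt{\Lambda\Delta}+b)$ rounds. ∎

### 2.3 Fractional Semi-matchings via Prices

In the procedure Prices each server holds a price. A client divides its unit among its neighbors in proportion to a large negative power of their prices.

Let $\gamma=J^{-2}$, let $\beta$ be the least integer with $(1+\gamma)^\beta\ge\Delta/\gamma$, and let $\rho=\beta/(\beta+1)$. Write $\Gamma(\cdot)$ for neighborhoods in $G$. For $p\in[1,\infty)^V$ define
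$$Z_u(p)=\sum_{w\in\Gamma(u)}p_w^{-\beta},\qquad S_v(p)=\sum_{u\in\Gamma(v)}\frac1{Z_u(p)},\qquad R(p)_v=\max\left\{1,\,S_v(p)^{1/(\beta+1)}\right\}.$$
The procedure starts from the all-ones vector $p^{(0)}$ and iterates $p^{(t+1)}=R(p^{(t)})$. It stops at the least $T$ with $\Delta^{\rho^T}\le1+\gamma$. With $p=p^{(T)}$, it returns
$$x_{uv}=p_v^{-\beta}/Z_u(p).$$
Each iteration takes two rounds. We have $\beta=O(J^2\log(J\Delta))$ and $T=O(\beta\log(J\log2\Delta))$, which gives the running time in Theorem 5.

**Lemma 2.** *Every server satisfies $d_x(v)\le(1+\gamma)p_v$. If $p_v>1$, then also $d_x(v)\ge p_v$.*

*Proof.* The map $R$ is monotone in each coordinate, and $R(cq)\le c^\rho R(q)$ for every price vector $q$ and every $c\ge1$. Since $Z_u(p^{(0)})\ge1$, we have $p^{(0)}\le p^{(1)}\le\Delta^{1/(\beta+1)}p^{(0)}$. By induction,
$$p^{(t)}\le p^{(t+1)}\le\Delta^{\rho^t/(\beta+1)}p^{(t)}\qquad\text{for all }t\ge0 .$$
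Hence $S_v(p)\le R(p)_v^{\beta+1}\le(1+\gamma)p_v^{\beta+1}$. If $p_v>1$, then $R(p)_v\ge p_v>1$, and so $S_v(p)=R(p)_v^{\beta+1}\ge p_v^{\beta+1}$. Both claims now follow from $d_x(v)=p_v^{-\beta}S_v(p)$. ∎

*Proof of Theorem 5.* Call an edge $uv$ *expensive* if $p_v>(1+\gamma)p_w$ for some $w\in\Gamma(u)$. Such an edge has $x_{uv}\le(1+\gamma)^{-\beta}\le\gamma/\Delta$. Thus the expensive edges contribute at most $\gamma$ to each load.

Fix $k\ge1$, and write $d_x(A)$ for the total load of a set $A\subseteq V$. Let
$$B=\{v:d_x(v)>k\},\qquad A_i=\{v:p_v>k(1+\gamma)^i\}\quad(0\le i\le J).$$
By Lemma 2, $B\supseteq A_0\supseteq\dots\supseteq A_J$. Also $|B|\le d_x(B)=\mu_k$. Choose $i<J$ with $d_x(A_i\setminus A_{i+1})\le\mu_k/J$.

If a client is joined to $A_{i+1}$ by an edge that is not expensive, then all its neighbors lie in $A_i$. Each client supplies one unit of load, so the number of such clients is at least
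$$d_x(A_{i+1})-\gamma|B|\ge d_x(A_i)-2\mu_k/J .$$
The semi-matching $M^*$ assigns all of them to $A_i$. Therefore
$$\operatorname{ex}_k(M^*)\ge\sum_{v\in A_i}(d_{M^*}(v)-k)\ge\sum_{v\in A_i}(d_x(v)-k)-\frac{2\mu_k}J .$$

For $v\in B\setminus A_i$, Lemma 2 gives $d_x(v)\le k(1+\gamma)^{i+1}\le ke^{1/J}$. Hence $d_x(v)-k\le(1-e^{-1/J})d_x(v)\le d_x(v)/J$. These servers contribute at most $\mu_k/J$ to $\operatorname{ex}_k(x)$, and the theorem follows. ∎

### 2.4 Rounding

Both rounding procedures use the following construction. Let $x$ be $j$-dyadic with $j\ge1$, and put $h=2^{-j}$. Call an edge $e$ *odd* if $x_e/h$ is odd. Since $1/h$ is even, each client has an even number of odd edges, and it splits them into pairs. Each pair $uv,uw$ defines an edge $vw$ of a multigraph $H$ on $V$. A round of $H$ can be simulated in two rounds of $G$, and
$$h\deg_H(v)\le\min\{d_x(v),h\Delta\},\qquad \deg_H(v)\equiv d_x(v)/h\pmod 2,\qquad |E(H)|\le\frac n{2h}. \tag{2}$$

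Orienting this edge from $v$ to $w$ means subtracting $h$ from $x_{uv}$ and adding $h$ to $x_{uw}$. Every orientation of $H$ thus yields a $(j-1)$-dyadic fractional semi-matching. A consistently oriented trail moves load $h$ from its first vertex to its last and changes no other load. All ties below are broken using identifiers.

*Proof of Theorem 6.* Let $K$ be the power of two in $[\Lambda^2r,2\Lambda^2r)$. We show how to orient $H$ in $O(K)$ rounds so that $\operatorname{low}$ grows by at most $2n/(\Lambda r)$. Doing this for $j=r,\dots,1$ proves the theorem. Note that $\operatorname{low}(x)=\psi[x]$ for $\psi(t)=\sum_{0\le k<\Lambda}(t-k)_+$. The function $\psi$ is linear between consecutive integers, and its slopes lie in $[0,\Lambda]$.

Each server pairs its edges in $H$, leaving at most one unpaired. This splits $H$ into open and closed trails. Call a trail *short* if it has fewer than $K$ edges, and *long* otherwise.

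We orient each short trail consistently. A closed trail then changes no load. An end $v$ of an open trail has odd degree in $H$ and carries no other trail end. By (2), $d_x(v)$ is an odd multiple of $h$, so $\psi$ is linear on $[d_x(v)-h,\,d_x(v)+h]$. We direct each short open trail toward the end at which the slope of $\psi$ is smaller. Together, the short trails do not increase $\operatorname{low}$.

The edges of the long trails are first oriented arbitrarily. A *run* is a maximal consistently oriented part of a trail. A *sink* is a position on a trail where the heads of two runs meet. For $i=1,\dots,\log K$ we perform the following phase at all sinks in parallel: if the shorter of the two runs has fewer than $2^i$ edges, reverse it. A run has only one head, so these operations do not conflict. Phase $i$ takes $O(2^i)$ rounds. A closed trail that is consistently oriented changes no load and is ignored from then on.

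We claim that after phase $i$ every run whose head is not an end of its trail has at least $2^i$ edges. This is trivial for $i=0$. In phase $i$ the two runs at a sink have at least $2^{i-1}$ edges each. Either both already have at least $2^i$ edges, or they become one consistently oriented piece with at least $2^i$ edges. Every other run has its head at an end of the trail and is not changed. Each new run is a union of such pieces and runs, which proves the claim.

Finally, then, a long trail with $\ell$ edges has at most $\ell/K+2\le3\ell/K$ runs. Each run moves load $h$. By (2), the long trails increase $\operatorname{low}$ by at most
$$\Lambda h\cdot\frac{3|E(H)|}K\le\frac{3\Lambda n}{2K}\le\frac{2n}{\Lambda r}.\qquad∎$$

For Theorem 7 it is not enough to have few trail ends. They must also be spread among the servers. In the next two lemmas $H$ is any multigraph, and a loop counts twice in the degree. We fix a set $W$ of vertices, each of which knows that it is in $W$, and write $\|z\|=(\sum_{v\in W}z(v)^2)^{1/2}$.

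**Lemma 3.** *For every integer $q\ge1$, one can orient $H$ in $O(q^2)$ rounds of $H$ so that $s(v)=\operatorname{indeg}(v)-\operatorname{outdeg}(v)$ satisfies*
$$\|s\|^2\le\frac3q\|\deg_H\|^2+q|W| .$$

*Proof.* As in [17], each vertex $v$ labels its edge ends with $1,\dots,q$, using each label at most $\lceil\deg_H(v)/q\rceil$ times. The color of an edge is the unordered pair of its labels. The number $m_c(v)$ of ends at $v$ that belong to edges of color $c$ is at most $2(\deg_H(v)/q+1)$.

We process the colors one at a time. For $v\in W$ let $s(v)$ count only the edges oriented so far, and for $v\notin W$ keep $s(v)=0$. Each edge of the current color $c$ is directed toward an endpoint with the smaller value of $s$. If $\delta$ is the resulting change of $s$, then
$$\sum_{v\in W}s(v)\delta(v)=\sum_{e\text{ of color }c}\big(s(\text{head of }e)-s(\text{tail of }e)\big)\le0 .$$
So $\|s\|^2$ grows by at most $\|\delta\|^2\le\|m_c\|^2$. For a vertex of degree $d$ we have
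$$\sum_c m_c(v)^2\le2d\,(d/q+1)\le3d^2/q+q .$$
Summing over $W$ completes the proof. ∎

**Lemma 4.** *There is an absolute constant $C$ such that, for every $K\ge1$, the edges of $H$ can be partitioned in $O(K)$ rounds into trails with at most $2K$ edges each, so that the numbers $e(v)$ of trail ends at the vertices satisfy*
$$\|e\|^2\le C\left(K^{-2}\|\deg_H\|^2+|W|\right).$$
*Here every trail has two ends, which may lie at the same vertex.*

*Proof.* Let $I=\lceil\log K\rceil$. We maintain a partition into trails and view it as a multigraph in which each trail is an edge joining its two ends. Initially this multigraph is $H$.

For $i=I,I-1,\dots,1$ we do the following. First we orient the current multigraph by Lemma 3 with $q=3i^4$. Then each $v\in W$ pairs its outgoing edges, leaving at most one unpaired, and joins the two trails of each pair at $v$. Every edge has one tail and so lies in at most one pair. The maximum length of a trail therefore at most doubles.

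At the start of step $i$ the trails have at most $2^{I-i}$ edges, so the step takes $O(2^{I-i}i^8)$ rounds. Since $\sum_i i^82^{-i}$ converges, the total is $O(2^I)=O(K)$.

Let $d$ and $d'$ be the degrees before and after step $i$. For $v\in W$ we have $d'(v)\le\operatorname{indeg}(v)+1=\frac12(d(v)+s(v))+1$. Lemma 3 gives $\|s\|\le i^{-2}\|d\|+\sqrt3\,i^2\sqrt{|W|}$. Hence
$$\|d'\|\le\tfrac12\left(1+i^{-2}\right)\|d\|+2i^2\sqrt{|W|}.$$
We unroll this recurrence, using $\prod_{i\ge1}(1+i^{-2})\le \exp(\pi^2/6)<6$ and $\sum_{i\ge1}i^22^{-i}=6$:
$$\|e\|\le6\cdot2^{-I}\|\deg_H\|+6\sum_{i\ge1}2^{-(i-1)}\cdot2i^2\sqrt{|W|}\le\frac6K\|\deg_H\|+144\sqrt{|W|}.$$
Squaring proves the lemma. ∎

*Proof of Theorem 7.* Let $H$ be the multigraph defined at the beginning of this subsection, and let $W=\{v:d_x(v)>a/2\}$. Then $|W|\le2n/a$. Apply Lemma 4, and orient each trail consistently toward an end $v$ with the smaller value of $g'(d_x(v))$. This takes $O(K)$ rounds.

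Let $x'$ be the result, and put $\sigma(v)=d_{x'}(v)-d_x(v)$. By the choice of directions and by (2),
$$\sum_{v\in V}g'(d_x(v))\,\sigma(v)\le0,\qquad|\sigma(v)|\le h\,e(v)\le h\deg_H(v)\le d_x(v).$$
In particular $d_{x'}(v)\le2d_x(v)$. Now consider the remainder
$$g(d_{x'}(v))-g(d_x(v))-g'(d_x(v))\,\sigma(v).$$
For $v\notin W$ it is zero, because both loads lie in $[0,a]$. For $v\in W$ it is at most $L\sigma(v)^2/2$. Consequently
$$g[x']-g[x]\le\frac{Lh^2}2\|e\|^2\le\frac{CL}2\left(\frac{\|h\deg_H\|^2}{K^2}+\frac{2h^2n}a\right),$$
and (2) gives the stated bound. ∎

## 3 Semi-matchings in Polylogarithmic Time

For a multiplicative error of $\varepsilon$ the gradient method is not needed, and Prices alone supplies the fractional solution. We remove most of its binary digits using a smoothed version of $\varphi$, namely
$$g(t)=t+\sum_{k\ge1}\Lambda\int_0^{1/\Lambda}(t-k-s)_+\,ds .$$

**Fact 4.** *The function $g$ is linear on $[0,1]$ and has a $\Lambda$-Lipschitz derivative. For $t\ge0$ it satisfies $\varphi(t)-t/\Lambda\le g(t)\le\varphi(t)$ and $g(t)\ge\max\{t,\,t^2/2\}$.*

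*Proof.* We have $g'(t)=1+\sum_{k\ge1}\min\{1,\Lambda(t-k)_+\}$, and the intervals $[k,k+1/\Lambda]$ are disjoint. This gives the first sentence. The $k$-th summand of $g$ lies between $(t-k)_+-1/\Lambda$ and $(t-k)_+$, and it equals $(t-k)_+=0$ when $k\ge t$. This gives the comparison with $\varphi$. Finally, $g(t)\ge t$ by definition, and $g(t)\ge t(t+1)/2-t/\Lambda\ge t^2/2$. ∎

Put $r=\log\Lambda$, and note that $r<b$.

**Algorithm 2.** FastSM

1. Compute $x=\text{Prices}(\Lambda)$ and discretize it.
2. For $j=b,\dots,r+1$, set $x=\text{RoundStep}(x,j,g,\Lambda\sqrt b)$. Call the result $z$.
3. Set $M_2=\text{RoundLow}(z,r)$.
4. Set $y=z$. For $j=r,\dots,1$, set $y=\text{RoundStep}(y,j,f,\Lambda^2)$.
5. Set $M_1=y$ and return $\text{Merge}(M_1,M_2)$.

*Proof of Theorem 2.* All constants hidden below are absolute. The output $x$ of Prices satisfies $\sum_{k\ge1}\mu_k\le\sum_vd_x(v)^2\le2\operatorname{cost}(x)$. Summing Theorem 5 over $k$ gives
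$$\operatorname{cost}(x)\le\operatorname{cost}(M^*)+\frac6\Lambda\operatorname{cost}(x).$$
Since $\Lambda\ge16$, Fact 2 and (1) imply that $\operatorname{cost}(x)\le(1+O(1/\Lambda))\operatorname{cost}(M^*)$ after step 1.

In step 2 we apply Theorem 7 with $L=\Lambda$ and $a=1$. By Fact 4, $\sum_vd_x(v)^2\le2g[x]$ and $n\le g[x]$. So iteration $j$ multiplies $g[x]$ by at most
$$1+\frac{2C}{\Lambda b}+C\Lambda4^{-j}.$$
There are at most $b$ iterations, and $\sum_{j>r}\Lambda4^{-j}\le1/\Lambda$. The product of these factors is therefore at most $\exp(3C/\Lambda)$. Using Fact 4 again,
$$\operatorname{cost}(z)\le g[z]+n/\Lambda\le(1+O(1/\Lambda))\operatorname{cost}(M^*).$$

In step 4 each iteration at most doubles each load. Thus $d_y(v)\le\Lambda d_z(v)$ throughout, and $\sum_vd_y(v)^2\le2\Lambda^2\operatorname{cost}(z)$. Theorem 7 with $L=1$ and $a=\Lambda/2$, together with Fact 1, gives
$$\operatorname{high}(M_1)\le f[M_1]\le f[z]+\frac{2Cr}{\Lambda^2}\operatorname{cost}(z)+\frac{Cn}\Lambda\le\operatorname{high}(z)+O(1/\Lambda)\operatorname{cost}(z).$$
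Theorem 6 gives $\operatorname{low}(M_2)\le\operatorname{low}(z)+2n/\Lambda$. By Theorem 4 the output costs at most $(1+O(1/\Lambda))\operatorname{cost}(M^*)$. This is at most $(1+\varepsilon)\operatorname{cost}(M^*)$ for a suitable $\Lambda=\Theta(1/\varepsilon)$.

The number of rounds is
$$O\big(\Lambda^2b\log(\Lambda\log2\Delta)+\Lambda b^{3/2}+\Lambda^2r^2\big)=O\big(\Lambda^3\log^{3/2}\Delta\big).\qquad∎$$

## 4 A Lower Bound

We use two chains of servers that look the same from the middle. In one of them the optimum sends the middle clients to the right, and in the other it sends them to the left.

*Proof of Theorem 3.* Put $D=\lfloor\Delta/2\rfloor$, $a=\lceil\Delta/2\rceil$ and $m=\lceil T/2\rceil+1$. Take servers $v_1,\dots,v_{2m}$. For each $i<2m$ add $D$ clients adjacent to exactly $v_i$ and $v_{i+1}$. Give every server $\Delta-2D$ private clients, that is, clients with no other neighbor. Finally, add $D$ further private clients. They are attached to $v_1$ in the graph $G_1$ and to $v_{2m}$ in the graph $G_2$. We use the same identifiers in both graphs.

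Both graphs have maximum server degree $\Delta$ and $n=2ma$ clients, so $\alpha=(a+1)/2$. In $G_1$ all loads equal $a$ if every client of degree two chooses its right neighbor. In $G_2$ the same holds for the left neighbor. Hence $\operatorname{cost}(M^*)=\alpha n$ in both graphs, and every semi-matching $M$ satisfies
$$\operatorname{cost}(M)-\operatorname{cost}(M^*)=\frac12\sum_{i=1}^{2m}(d_M(v_i)-a)^2. \tag{3}$$
By assumption, for the output of the algorithm the expectation of (3) is at most $\varepsilon n=2\varepsilon ma$ in each graph.

Let $Y$ be the number of clients between $v_m$ and $v_{m+1}$ that choose $v_m$. Every vertex whose initial knowledge differs in $G_1$ and $G_2$ is at distance at least $2m-1>T$ from these clients. So $Y$ has the same distribution in both graphs.

In $G_1$ the two halves of the chain have total loads $ma+Y$ and $ma-Y$. By the Cauchy–Schwarz inequality, (3) is at least $Y^2/m$. In $G_2$ the total loads are $ma-(D-Y)$ and $ma+(D-Y)$, so (3) is at least $(D-Y)^2/m$. Adding the expectations gives
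$$4\varepsilon ma\ge\frac{\mathbb E\left[Y^2+(D-Y)^2\right]}m\ge\frac{D^2}{2m}.$$
Since $D\ge\Delta/3$ and $D\ge a/2$, it follows that $m^2\ge\Delta/(48\varepsilon)$. Therefore $T\ge2m-3\ge\sqrt{\Delta/(12\varepsilon)}-3$. ∎

**Remark 1.** The two graphs have the same numbers of clients and servers, and their client degrees are at most two. Theorem 3 thus holds even if the vertices know $|U|$ and $|V|$ and every client has at most two neighbors. In these graphs $\alpha=\Theta(\Delta)$, which is why the lower bound does not conflict with Theorem 2.
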